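# Zeros of transfer functions in consensus systems: the exact sector for undirected and acyclic graphs and sharp bounds for directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask where the zeros of the transfer function between two nodes of a consensus system can lie when the graph is fixed and its positive weights are free. The answer depends on the number $m$ of inner vertices in the longest branch of a bypass between the two nodes. For single integrators on an undirected or an acyclic graph, the non-real zeros fill exactly the set $\pi/m<|\arg s|<\pi$, and there are none if $m\le1$. Such a system is therefore minimum phase for all weights if and only if $m\le 2$. For an arbitrary directed graph with $m\ge2$, the largest zero-free sector has half-angle $\pi/(m+\kappa)$, where $0\le\kappa\le\min\{1,me^{2-m}\}$. This follows from a condition on the lengths of the bypasses which cannot be weakened. None of the bounds depends on the number of agents.

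## I. Introduction

The poles of a network of identical linear agents are governed by the eigenvalues of the graph Laplacian, and the restrictions which the graph puts on them are classical. By the theorem of Dmitriev and Dynkin [1], the eigenvalues for $N$ nodes satisfy $|\arg\lambda|\le\pi/2-\pi/N$, whatever the weights are. Kellogg and Stephens [2] showed that $N$ can be replaced by the length of the longest cycle.

When one node is actuated and another is measured, the zeros matter as well. A zero in the right half-plane limits every feedback loop closed between the two nodes. Since the weights are often uncertain, one would like to know what the graph alone says about the zeros.

Zeros of consensus networks were studied by Briegel et al. [3] and by Abad Torres and Roy [4], [5]. Herman, Martinec and Sebek [6] wrote the transfer function for arbitrary identical SISO agents as a product, which reduces its zeros to those of the single-integrator system. A related reduction is given in [7]. If a single path joins the two nodes, these zeros are the negated eigenvalues of a principal submatrix of the Laplacian, so the system is minimum phase [4], [6]. In contrast, a weak short path in parallel with a strong and sufficiently long one gives zeros in the right half-plane [5]. Further conditions and their use for placing sensors are found in [8], [9].

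For a general graph, the numerator has nonnegative coefficients [6], as in the theory of grounded RC networks [10]. A numerator of degree $n$ thus has no roots with $|\arg s|<\pi/n$, but this sector vanishes as the network grows. We know of no earlier counterpart of the Kellogg–Stephens theorem for zeros, nor of a necessary and sufficient graph condition for minimum phase of the single-integrator system.

This paper gives both. A *bypass* is a place where a path between the two nodes splits into two disjoint branches which then join again. We denote by $m$ the largest number of inner vertices in a branch. The results are:

1. For reversible weights, which include symmetric weights on undirected graphs and all weights on acyclic graphs, the non-real zeros of the single-integrator system fill exactly the set $\pi/m<|\arg s|<\pi$ (Theorem 2). This characterizes the graphs which are minimum phase for all such weights (Corollary 3).
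2. For arbitrary weights on a directed graph, a sharp condition on the bypasses gives a zero-free sector (Theorem 4). For $m\ge2$ it determines the largest such sector up to an error exponentially small in $m$ (Corollary 5).
3. For reversible weights, the characterization extends to strictly proper minimum-phase agents which are stable for all feedback gains (Corollary 6).

*Notation.* The imaginary unit is $i$, and $\arg$ takes values in $(-\pi,\pi]$ unless a continuous branch is specified. The canonical basis vectors are $e_u$, and $\mathbf 1$ is the vector of ones. The principal submatrix of $K$ on an index set $W$ is $K_W$. We write $W-u$ for $W\setminus\{u\}$. An empty determinant equals one.

## II. Graph theory

Let $\mathcal G$ be a directed graph on a finite vertex set $V$, without loops or parallel arcs. The arc from $v$ to $u$ has a weight $a_{uv}>0$, and $a_{uv}=0$ if there is no such arc. The Laplacian $L$ is defined by
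$$(Ly)_u=\sum_v a_{uv}(y_u-y_v).$$
In an undirected graph, each edge stands for two opposite arcs of equal weight. Paths are directed, repeat no vertex, and may have length zero. The weight $\vartheta(P)$ of a path $P$ is the product of the weights of its arcs.

The weights are *reversible* if there are numbers $\rho_u>0$ such that $\rho_ua_{uv}=\rho_va_{vu}$ whenever $u$ and $v$ lie in the same strongly connected component. The weights of an undirected graph are reversible, and so are all weights of an acyclic graph.

Fix two vertices $c$ and $o$ such that there is a path from $c$ to $o$. A *bypass* from $c$ to $o$ consists of

- a path from $c$ to a vertex $t_1$,
- two different paths from $t_1$ to a vertex $t_2\neq t_1$, called the *branches*,
- a path from $t_2$ to $o$,

where the four paths meet only at the indicated ends. The bypass has *type* $(p,q)$ if its branches have $p$ and $q$ inner vertices, with $p\ge q$. The *bypass number* $m$ is the largest $p$ over all bypasses from $c$ to $o$, and $m=0$ if there is none.

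The case $m=0$ is the single-path case of [4], [6]. Indeed, if a second path exists, its part from the first departure from the first path to the next return is a branch of a bypass.

We use a standard fact about M-matrices [11]. Consider a Laplacian plus a nonnegative diagonal matrix. If every vertex can be reached from a vertex whose row sum is positive, then the matrix is a nonsingular M-matrix. Its inverse is then nonnegative, its principal minors are positive, and its eigenvalues have positive real parts.

We also need the expansion of a cofactor along paths [12], which for $Z=sI$ is [6, Thm. 9].

**Lemma 1.** *Let $K=L+Z$ with $Z$ diagonal, and let $u,o\in W\subseteq V$. Then*
$$H_u^W:=e_o^T\operatorname{adj}(K_W)\,e_u=\sum_P\vartheta(P)\det K_{W\setminus P},\tag{1}$$
*where $P$ runs over the paths from $u$ to $o$ inside $W$.*

We put $H_u^W=0$ if $o\notin W$.

## III. System model

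Every vertex carries an agent with the same scalar open-loop transfer function $M(s)$. With an external input $r$, the outputs satisfy
$$y(s)=M(s)\,[-Ly(s)+r(s)].$$
The input acts at the controlling node $c$, and the output is taken at the observing node $o$. The transfer function between them is
$$T_{co}(s)=e_o^T\big(M(s)^{-1}I+L\big)^{-1}e_c=\frac{h(1/M(s))}{g(1/M(s))},\tag{2}$$
where
$$h(s)=e_o^T\operatorname{adj}(sI+L)\,e_c,\qquad g(s)=\det(sI+L).$$
Factoring $h$ and $g$ in (2) gives the product form of [6, Thm. 3].

For single integrators, $M(s)=1/s$, the zeros are the roots of $h$. By (1), $h(s)>0$ for $s>0$. A root in the open right half-plane is never cancelled by $g$. Neither is a non-real root when the weights are reversible, because the eigenvalues of $L$ are then real. We call $T_{co}$ *minimum phase* if it has no zero in the open right half-plane.

**Problem statement.** Given $\mathcal G$, $c$ and $o$, find the points which are roots of $h$ for some choice of positive weights. In particular, decide whether $T_{co}$ is minimum phase for every choice.

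## IV. Zeros in graphs

This section states the two main theorems and derives their consequences. The theorems are proved in Sections V and VI.

### A. Reversible weights

**Theorem 2.** *Suppose that $\mathcal G$ admits reversible weights. A non-real number $s$ is a root of $h$ for some reversible weights if and only if $m\ge2$ and*
$$|\arg s|>\frac{\pi}{m}.$$
*The weights can then be chosen so that opposite arcs have equal weights. In particular, the statement holds for undirected graphs and for acyclic graphs.*

The sector does not depend on the number of bypasses, on how they overlap, or on the parts of the graph which lie on no path from $c$ to $o$.

**Corollary 3.** *Let the agents be single integrators, and let $\mathcal G$ be undirected or acyclic.*

1. *$T_{co}$ is minimum phase for all weights if and only if $m\le2$.*
2. *Its zeros are real for all weights if and only if $m\le1$.*
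3. *Let $\mathcal G$ be undirected and connected, with longest cycle of length $\ell\ge3$. Over all weights and all pairs $c,o$, the non-real zeros fill exactly the set $\pi/(\ell-2)<|\arg s|<\pi$.*

*Proof.* The first two statements follow directly from Theorem 2. For the third, the two branches of a bypass form a cycle, so $m\le\ell-2$. Equality holds when $c$ and $o$ are neighbors on a longest cycle. ∎

The third statement is the counterpart for zeros of the Kellogg–Stephens theorem.

### B. Arbitrary weights

A directed cycle can give a vertex a phase lead, which reversible weights do not allow. The following angle measures this effect. For $0<\theta\le\pi/2$, let $\eta(\theta)$ be the solution $\eta\in(0,\theta]$ of
$$\sin\eta=\sin\theta\;e^{-(\pi+\theta+\eta)\cot\theta}.\tag{3}$$
It exists and is unique because $e^{\tau\cot\theta}\sin\tau$ increases from zero on $[0,\pi/2]$. Note that $\eta(\pi/2)=\pi/2$.

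**Theorem 4.** *Let $\mathcal G$ be any directed graph.*

1. *If $0<\theta\le\pi/2$ and the type $(p,q)$ of every bypass from $c$ to $o$ satisfies*
$$p\,\theta+q\,\eta(\theta)\le\pi,\tag{4}$$
*then for all weights, $h$ has no root $s\ne0$ with $|\arg s|\le\theta$.*
2. *If $m\ge2$, every $s$ with $\pi/m<|\arg s|<\pi$ is a root of $h$ for some weights.*
3. *Condition (4) is sharp. If $p\ge q\ge1$ and $0<\theta<\pi/2$ violate it, then there is a weighted graph whose only bypass has type $(p,q)$ and for which $h(e^{i\theta})=0$.*

**Corollary 5.** *Let $m\ge2$, and let $\theta^*$ be the infimum of $|\arg s|$ over all nonzero roots of $h$ and all weights on the directed graph $\mathcal G$. Then*
$$m\le\frac{\pi}{\theta^*}\le m+\min\{1,\;me^{2-m}\}.$$

*Proof.* The left inequality is part 2 of Theorem 4. On $(0,\pi/2]$, the function $\sin\tau/\tau$ decreases and $1/\tau-\cot\tau$ increases to $2/\pi$. Hence (3) gives
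$$\frac{\eta}{\theta}\le\frac{\sin\eta}{\sin\theta}\le e^{-\pi\cot\theta}\le e^{2-\pi/\theta}.$$
For $\theta=\pi/(m+\kappa)$, condition (4) therefore holds whenever $me^{2-m-\kappa}\le\kappa$. This is true for $\kappa=1$ and for $\kappa=me^{2-m}$. ∎

By Theorem 4, a directed graph with $m\ge3$ is nonminimum phase for some weights. If $p+q\le2$ for every bypass, it is minimum phase for all weights. In the remaining case, $m=2$ and a bypass of type $(2,1)$ or $(2,2)$ is present. The types alone then do not decide, as Section VII shows.

### C. Higher-order dynamics

By (2), the results carry over to other agents through the map $s\mapsto1/M(s)$.

**Corollary 6.** *Suppose that $\mathcal G$ admits reversible weights. Let $M=\phi/\psi\not\equiv0$ be strictly proper, and suppose that neither $\phi$ nor any of the polynomials $\psi+k\phi$, $k>0$, has a root in the open right half-plane. Then $T_{co}$ is minimum phase for all reversible weights if and only if $m\le1$, or $m=2$ and $M$ is positive real.*

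*Proof.* Letting $k\to0$ shows that $\psi$ has no root in the open right half-plane either. There $1/M$ is thus analytic and avoids $(-\infty,0]$, which contains all the roots of $g$. By (2) and Theorem 2, a point $s$ of this half-plane is a zero for some weights if and only if $m\ge2$ and $|\arg M(s)|>\pi/m$.

For $m=2$, such a point exists exactly when $M$ is not positive real. For $m\ge3$ it always exists, because at infinity $M(s)$ behaves as a multiple of $s^{-\chi}$ with $\chi\ge1$. ∎

## V. Zero-free sectors

To exclude zeros, we give each vertex its own variable $z_u$ in place of $s$. The variables range over the open convex sector
$$S=\{z\ne0:\ -\eta<\arg z<\theta\}.$$
Two settings are treated together:

- **(R)** $0<\theta<\pi$, $\eta=0$, and $a_{uv}=a_{vu}$ within every strongly connected component.
- **(D)** $0<\theta\le\pi/2$, $\eta=\eta(\theta)$, and the weights are arbitrary.

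**Theorem 7.** *Assume (R) or (D), and suppose that $p\theta+q\eta\le\pi$ for every bypass from $c$ to $o$. If $Z=\operatorname{diag}(z_u)$ with all $z_u\in S$, then*
$$e_o^T\operatorname{adj}(L+Z)\,e_c\ne0.$$

The proof is given in the appendix. With $z_u=1/M_u(s)$, the theorem also applies to non-identical agents.

*Proof of the "only if" part of Theorem 2 and of part 1 of Theorem 4.* For Theorem 4 we use (D). For Theorem 2 we use (R), with $\theta=\pi/m$ if $m\ge2$ and with an arbitrary $\theta<\pi$ if $m\le1$.

To obtain (R), multiply the $u$th row of $sI+L$ by $\rho_u$. This multiplies $h$ by a positive constant. In both settings we may therefore work with $K=s\operatorname{diag}(\rho_u)+L$, where $\rho_u=1$ in setting (D).

Since $h$ is a real polynomial which is positive for $s>0$, it is enough to consider $0<\arg s\le\theta$. Let $W$ be the set of vertices reachable from $c$. The matrix $K$ is block triangular, so its cofactor is $\det K_{V\setminus W}\cdot H_c^W$. The first factor is nonzero. Under (R), this holds because its roots are real. Under (D), it holds because $K$ is strictly diagonally dominant.

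It remains to move the variables into the open sector. By (1), $H_c^W$ does not depend on the entry $K_{cc}$. We can thus replace $L_W$ by the nonsingular M-matrix $L'=L_W+e_ce_c^T$. Put $x=(L')^{-1}\mathbf 1>0$ and $X=\operatorname{diag}(x_u)$. Then
$$X\big(s\operatorname{diag}(\rho_u)+L'\big)X=\tilde L+\operatorname{diag}(s\rho_ux_u^2+x_u),$$
where $\tilde L$ is the Laplacian on $W$ with the weights $x_ua_{uv}x_v$. These weights keep the symmetry required in (R), and every $s\rho_ux_u^2+x_u$ lies in $S$. The scaling multiplies the cofactor by a positive number, so Theorem 7 gives $H_c^W\neq0$. ∎

## VI. Placing the zeros

The next lemma gives the "if" part of Theorem 2 and part 2 of Theorem 4. It applies the competition of a long path and a weak path, known from [5], to a single bypass.

**Lemma 8.** *Let $m\ge2$ and $\pi/m<|\arg s_0|<\pi$. There are positive weights on $\mathcal G$, equal on opposite arcs, such that $h(s_0)=0$.*

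If $\mathcal G$ admits reversible weights, every arc inside a strongly connected component has an opposite arc. The weights in the lemma are then reversible.

*Proof.* We may assume that $\theta=\arg s_0>0$. Take a bypass of type $(m,q)$. On the branch with $q$ inner vertices, give the first $q$ arcs the weight $1/\tau$ and the last arc the weight $\varepsilon$. Give the other arcs of the bypass the weight one. An arc opposite to an arc of the bypass gets the same weight as that arc. All the remaining arcs have weight zero for the moment.

Only two paths contribute to (1). If $n_0$ vertices lie outside the bypass, then
$$\tau^qs^{-n_0}h(s)=\det\big(L_2+\tau(sI+\varepsilon E)\big)+\varepsilon\det(sI+L_1).\tag{5}$$
Here $L_1$ and $\tau^{-1}L_2+\varepsilon E$ are the submatrices of $L$ on the inner vertices of the two branches, and $L_1$, $L_2$, $E$ are constant. Both $L_1$ and $L_2$ are nonsingular M-matrices. The matrix $L_1$ is tridiagonal with nonnegative products of opposite entries, so its eigenvalues $\mu_1,\dots,\mu_m$ are real and positive.

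At $\tau=0$ and $s=te^{i\theta}$, the right side of (5) is
$$\det L_2+\varepsilon\prod_{k=1}^m(te^{i\theta}+\mu_k).\tag{6}$$
As $t$ goes from $0$ to $\infty$, the continuous argument of the product increases, with positive derivative, from $0$ to $m\theta>\pi$. The product is therefore negative at some $t_0$, and (6) vanishes there for some $\varepsilon_0>0$.

At this point, the derivative of (6) in $\varepsilon$ is real and nonzero, and the derivative in $t$ is not real. By the implicit function theorem, for small $\tau>0$ the equation $h(te^{i\theta})=0$ has a positive solution $(t,\varepsilon)$ with an invertible real Jacobian.

Fix such a $\tau$. A second use of the implicit function theorem keeps a solution when the remaining arcs get a small common positive weight. Finally, multiplying all the weights by $|s_0|/t$ moves the root to $s_0$. ∎

*Proof of part 3 of Theorem 4.* Join $c$ to $o$ by two one-way branches with $p$ and $q$ inner vertices. All arcs of the first branch have weight $\nu$. The last arc of the second branch has weight $\varepsilon$, and its other arcs have weight one.

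At every inner vertex of the second branch, attach a directed cycle through $n$ new vertices. The arcs entering the new vertices have weight $n/T$, and the arc returning to the branch has weight $\beta$. This creates no new bypass. Eliminating the cycles shows that, in the open right half-plane, $h(s)=0$ is equivalent to
$$\frac{\nu^{p+1}}{(s+\nu)^p}\,k(s)^q+\varepsilon=0,\qquad k(s)=s+1+\beta\Big[1-\Big(1+\frac{sT}{n}\Big)^{-n}\Big].\tag{7}$$

Take $s=e^{i\theta}$ and $T=(\pi+\theta+\eta)/\sin\theta$. As $n\to\infty$, the bracket tends to $1-e^{-sT}$, and (3) gives
$$1-e^{-sT}=1+\frac{\sin\eta}{\sin\theta}\,e^{-i(\theta+\eta)}=\frac{\sin(\theta+\eta)}{\sin\theta}\,e^{-i\eta}.$$
So $n$ and $\beta$ can be chosen to give $\arg k(s)$ any value in $(-\eta,0)$. Likewise, $\nu$ can be chosen to give $\arg(s+\nu)$ any value in $(0,\theta)$. Since $p\theta+q\eta>\pi$, we can arrange that
$$p\arg(s+\nu)-q\arg k(s)=\pi.$$
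The first term in (7) is then negative, and a suitable $\varepsilon>0$ cancels it. ∎

## VII. Illustrative examples

*Undirected cycles.* Take a cycle with five nodes in which $c$ and $o$ are neighbors. Let the edge between them have weight $\varepsilon$ and the other edges weight one. Then $m=3$ and
$$h(s)=1+\varepsilon\,(s^3+6s^2+10s+4).$$
Two roots lie in the open right half-plane for $\varepsilon<1/56$. As $\varepsilon\to0$, their arguments tend to $\pm\pi/3$, the limit set by Theorem 2.

In a cycle with six nodes and opposite $c$ and $o$, we have $m=2$. Single integrators then give a minimum-phase system for all weights. The agent $M(s)=(s+1)/s^2$ used in [6] is not positive real, so by Corollary 6 it gives a nonminimum-phase system for some weights.

*A ladder.* Take two undirected rails $u_1,\dots,u_k$ and $v_1,\dots,v_k$, with $k\ge2$. Join each $u_j$ to $v_j$ by a rung with $k$ inner vertices. Connect $c$ to $u_1,v_1$ and $o$ to $u_k,v_k$. The inner vertices of a branch lie on at most two rungs and one rail, and this is attained, so $m=3k$.

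The exact zero-free half-angle is thus $\pi/(3k)$, although some paths from $c$ to $o$ have more than $k^2$ vertices. The signs of the coefficients of $h$ give only $\pi/(k^2+k)$.

*A directed cycle.* An acyclic graph formed by one bypass of type $(2,1)$ is minimum phase for all weights. Now attach a cycle to its short branch as in (7), with $n=T=3$ and $\beta=1000$. Then $k(3i)=1027-15i$ has a negative argument. Hence $2\arg s-\arg k(s)>\pi$ at points $s$ of the open right half-plane close to $3i$. Each of them is a zero for suitable $\nu$ and $\varepsilon$, although the two graphs have the same bypass.

## VIII. Conclusion

For reversible weights, the longest branch of a bypass determines which non-real zeros a single-integrator consensus system can have. It plays the role for the zeros that the longest cycle plays for the poles. For undirected and acyclic graphs, this decides which pairs of nodes are minimum phase for all weights.

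For general directed graphs, the same number determines the zero-free sector up to an exponentially small correction, and no better guarantee can be stated in terms of the types of the bypasses. We have not determined the exact correction for each individual directed graph. In particular, the minimum-phase question remains open for non-reversible weights when $m=2$ and a bypass of type $(2,1)$ or $(2,2)$ is present.

## Appendix: Proof of Theorem 7

Throughout, $K=L+Z$ with all $z_u\in S$, and (R) or (D) holds. A principal submatrix $K_W$ has the same form on the induced subgraph, because the arcs entering $W$ only add nonnegative numbers to the $z_u$.

All these matrices are invertible. Under (D), they are strictly diagonally dominant. Under (R), they are block triangular with respect to the strongly connected components. Each diagonal block has the form
$$B+e^{i\theta}C,\tag{8}$$
where $B$ is a symmetric nonsingular M-matrix and $C$ is a positive diagonal matrix. This holds because each $z_u$ is a positive combination of $1$ and $e^{i\theta}$.

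The proof is an induction on deleted vertices, in the spirit of Heilmann and Lieb [13]. Its main difficulty is that two paths must be followed at once, and one has to know which of them to advance. The following lemma on the response to two inputs makes this choice. Its second part uses the supporting-line argument of Dmitriev and Dynkin [1].

**Lemma 9.** *Let $u\ne v$ and $Ky=r$, where $r=r_ue_u+r_ve_v$ with $r_u,r_v\neq0$ and $\gamma=\arg(r_v/r_u)\in[0,\pi)$. Under (R), assume in addition that $\gamma\le\pi-\theta$ or $y_u=0$. Then*
$$\operatorname{Im}\Big(e^{i\theta}\frac{y_u}{r_u}\Big)>0\qquad\text{or}\qquad\operatorname{Im}\Big(e^{-i\eta}\frac{y_v}{r_v}\Big)<0.\tag{9}$$

*Proof under (R).* Put $\Gamma=K^{-1}$. On a strongly connected component, $\Gamma$ is the inverse of (8). Diagonalize $B$ and $C$ simultaneously by a real matrix $\Xi=[\xi_{wk}]$, so that $\Xi^TC\Xi=I$ and $\Xi^TB\Xi=\operatorname{diag}(\mu_k)$ with $\mu_k>0$. For $w,x$ in the component,
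$$\Gamma_{wx}=\sum_k\frac{\xi_{wk}\xi_{xk}}{\mu_k+e^{i\theta}}.$$
Write $n_k=|\mu_k+e^{i\theta}|^2=(1+\mu_k)^2-4\mu_k\sin^2(\theta/2)$. In the components of $u$ and of $v$, respectively, we get
$$D_u:=\operatorname{Im}(e^{i\theta}\Gamma_{uu})=\sin\theta\sum_k\frac{\mu_k\xi_{uk}^2}{n_k}>0,\qquad D_v:=-\operatorname{Im}\Gamma_{vv}=\sin\theta\sum_k\frac{\xi_{vk}^2}{n_k}>0.\tag{10}$$

If $y_u=0$, then $y_v/r_v$ is a diagonal entry of the inverse of $K$ with $u$ deleted. The second inequality of (10), applied to that matrix, gives (9). If $u$ and $v$ lie in different components, then $\Gamma_{uv}=0$ or $\Gamma_{vu}=0$. Hence $y_u/r_u=\Gamma_{uu}$ or $y_v/r_v=\Gamma_{vv}$, and (10) gives (9) again.

Now let $u$ and $v$ lie in one component, and let $\gamma\le\pi-\theta$. We have
$$\operatorname{Re}\frac{e^{i\theta/2}}{\mu_k+e^{i\theta}}=\frac{(1+\mu_k)\cos(\theta/2)}{n_k}=\frac{\cos(\theta/2)}{1+\mu_k}+\frac{\sin\theta\,\sin(\theta/2)}{n_k}\cdot\frac{2\mu_k}{1+\mu_k}.$$
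Multiply by $\xi_{uk}\xi_{vk}$ and sum over $k$. The first terms give $\cos(\theta/2)\,[(B+C)^{-1}]_{uv}$, which is nonnegative because $B+C$ is a nonsingular M-matrix. For the second terms, use $2\mu_k/(1+\mu_k)\le\sqrt{\mu_k}$ and the Cauchy–Schwarz inequality. The result is
$$\operatorname{Re}(e^{i\theta/2}\Gamma_{uv})\ge-\sin(\theta/2)\sqrt{D_uD_v}.\tag{11}$$

Let $\sigma=|r_v/r_u|$. Since $\Gamma_{uv}=\Gamma_{vu}$,
$$\frac1\sigma\operatorname{Im}\Big(e^{i\theta}\frac{y_u}{r_u}\Big)-\sigma\operatorname{Im}\frac{y_v}{r_v}=\frac{D_u}{\sigma}+\sigma D_v+2\sin\Big(\gamma+\frac\theta2\Big)\operatorname{Re}(e^{i\theta/2}\Gamma_{uv}).$$
The sine lies in $(0,1]$. By (11), the right side is at least $2(1-\sin(\theta/2))\sqrt{D_uD_v}>0$, which proves (9).

*Proof under (D).* We use the following maximum principle, in which angles are taken modulo $2\pi$.

> (MP) If $w$ maximizes $\operatorname{Im}(e^{-it}y_w)$, $y_w\neq0$, and $\arg y_w-t\in[\eta,\pi-\theta]$, then $\operatorname{Im}(e^{-it}r_w)>0$.

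Indeed, $r_w=z_wy_w+\sum_xa_{wx}(y_w-y_x)$. After multiplication by $e^{-it}$, the first term has a positive imaginary part and the others have nonnegative ones.

Normalize so that $r_v>0$ and $\arg r_u=-\gamma$, and suppose that both inequalities in (9) fail. Let $w$ maximize $|y_w|$. Then (MP) with $t=\arg y_w-\pi/2$ gives $\operatorname{Re}(r_w/y_w)>0$. Hence $w\in\{u,v\}$ and $|\arg(y_w/r_w)|<\pi/2$.

*Case $w=u$.* Put $\delta=-\arg(y_u/r_u)$. The failure of the first inequality in (9) gives $\theta\le\delta<\pi/2$. For $t=-\gamma-\pi$ we have $\operatorname{Im}(e^{-it}y_u)=|y_u|\sin\delta$.

A maximizer $x$ for this $t$ has $|y_x|\le|y_u|$, so $\sin(\arg y_x-t)\ge\sin\delta\ge\sin\theta$. Since $\eta\le\theta$, (MP) applies to $x$. But $\operatorname{Im}(e^{-it}r_x)\le0$ for every $x$, a contradiction.

*Case $w=v$.* Put $\delta=\arg y_v$. The failure of the second inequality gives $\eta\le\delta<\pi/2$. In particular $\theta<\pi/2$, since $\eta(\pi/2)=\pi/2$.

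A maximizer $x$ for $t=0$ satisfies $\sin(\arg y_x)\ge\sin\delta$, so $\arg y_x\in[\eta,\pi-\eta]$. Since $\operatorname{Im}r_x\le0$, (MP) forces $\arg y_x>\pi-\theta$.

For $t\ge0$, put $F(t)=\max_xf_x(t)$, where $f_x(t)=e^{-t\cot\theta}\operatorname{Im}(e^{-it}y_x)$. Then
$$f_x'(t)=-\frac{|y_x|\,e^{-t\cot\theta}}{\sin\theta}\,\sin(\arg y_x-t+\theta).$$
The maximizer for $t=0$ has $f_x'(0)>0$. Moreover, $F(0)\ge|y_v|\sin\delta>0$ and $F(t)\to0$ as $t\to\infty$. Hence $F$ attains its maximum at some $t^*>0$, and $F(t^*)>|y_v|\sin\delta$.

Now let $x$ satisfy $f_x(t^*)=F(t^*)$. Then $f_x'(t^*)=0$ and $f_x(t^*)>0$, so $\arg y_x-t^*\equiv\pi-\theta$. By (MP), $\operatorname{Im}(e^{-it^*}r_x)>0$. This says that $r_x\ne0$ and $\operatorname{Im}(e^{i\theta}y_x/r_x)>0$, which we assumed to be false for $u$. Thus $x=v$.

It follows that $t^*\equiv\delta+\theta-\pi$. As $t^*>0$, we have $t^*\ge\pi+\theta+\delta$. Therefore
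$$\sin\delta<\frac{F(t^*)}{|y_v|}\le\sin\theta\;e^{-(\pi+\theta+\delta)\cot\theta}.$$
This contradicts (3), because $\delta\ge\eta$ and $e^{\tau\cot\theta}\sin\tau$ is increasing on $[0,\pi/2]$. ∎

**Proof of Theorem 7.** Regard the cofactors $H_u^W$ in (1) as functions of $z\in S^V$. Call $u$ *good in $W$* if there is a path from $u$ to $o$ in $W$ and every bypass from $u$ to $o$ in $W$ satisfies $p\theta+q\eta\le\pi$. Since $\eta\le\theta$, this inequality then also holds with $p$ and $q$ exchanged.

For $u\neq v$, a *fork* from $(u,v)$ in $W$ consists of paths in $W$ from $u$ to a vertex $t$, from $v$ to $t$, and from $t$ to $o$, any two of which share only $t$. If the first two paths have $j$ and $k$ arcs, respectively, the *cost* of the fork is $j\theta+k\eta$. Let $\Theta_W(u,v)$ be the largest cost, and put $\Theta_W(u,u)=0$. A fork exists whenever both vertices have paths to $o$: follow the path from $u$ until it first meets the path from $v$.

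We prove two statements by induction on $|W|$.

> **(A)** If $u$ is good in $W$, then $H_u^W\ne0$ on $S^V$.

By (1), such a cofactor is positive at $z=\mathbf 1$. Given (A), it therefore has a unique continuous argument $\alpha_u^W(z)$ on the convex set $S^V$ which tends to zero as $z\to\mathbf 1$.

> **(B)** If $u$ and $v$ are good in $W$ and $\Theta_W(u,v)\le\pi$, then $\alpha_v^W-\alpha_u^W\le\Theta_W(u,v)$ and $\alpha_v^W-\alpha_u^W<\pi$ on $S^V$.

The theorem is (A) for $W=V$ and $u=c$. Assume that both statements hold for all sets smaller than $W$.

*Proof of (A).* For $u=o$ we have $H_o^W=\det K_{W-o}\ne0$. For $u\ne o$, splitting off the first arc in (1) gives
$$H_u^W=\sum_wa_{wu}H_w^{W-u}.\tag{12}$$
The sum is over the *successors* of $u$, meaning the vertices $w$ with $a_{wu}>0$ which have a path to $o$ in $W-u$. Every successor is good in $W-u$, because a bypass from $w$ extends to one from $u$.

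Take two successors $w\neq w'$. A fork from $(w,w')$ in $W-u$ with cost $j\theta+k\eta$, together with the two arcs leaving $u$, is a bypass from $u$ whose branches have $j$ and $k$ inner vertices. Hence $\Theta_{W-u}(w,w')\le\pi$.

By (B), the arguments $\alpha_w^{W-u}$ therefore differ pairwise by less than $\pi$. The sum (12) is nonzero and has an argument between the smallest and the largest of them. That argument is continuous in $z$ and tends to zero at $\mathbf 1$, so
$$\min_w\alpha_w^{W-u}\le\alpha_u^W\le\max_w\alpha_w^{W-u}.\tag{13}$$

*Proof of (B).* Let $u\ne v$, $\Theta=\Theta_W(u,v)$ and $\lambda=\alpha_v^W-\alpha_u^W$. The function $\lambda$ is continuous and tends to zero at $\mathbf 1$. If (B) fails, there is thus a point $z\in S^V$ at which
$$\Theta\le\lambda\le\pi,\qquad\lambda>0.\tag{14}$$

At this point, put $\Gamma=K_W^{-1}$, $r_u=1$, $r_v=-H_u^W/H_v^W$ and $y=\Gamma r$. Then $\gamma=\arg(r_v/r_u)=\pi-\lambda$.

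By (1), $H_v^W$ is affine in $z_u$ with slope $H_v^{W-u}$. Differentiating $H_v^W=\Gamma_{ov}\det K_W$ in $z_u$ gives $H_v^{W-u}=\Gamma_{uu}H_v^W-\Gamma_{uv}H_u^W$. This identity and the one with $u$ and $v$ exchanged say that
$$\frac{y_u}{r_u}=\frac{H_v^{W-u}}{H_v^W},\qquad\frac{y_v}{r_v}=\frac{H_u^{W-v}}{H_u^W}.\tag{15}$$

If $v$ has no path to $o$ in $W-u$, then $y_u=0$. Otherwise there is a fork from $(u,v)$ with $t\ne u$, so $\lambda\ge\Theta\ge\theta$ and $\gamma\le\pi-\theta$. In either case Lemma 9 applies to $K_W$, and one of the inequalities (9) holds.

*Suppose that the first inequality holds.* Then $H_v^{W-u}\ne0$, so $u\ne o$ and $v$ is good in $W-u$. Put $\omega=\alpha_v^W-\alpha_v^{W-u}$.

For every $\zeta$ in the closure $\bar S$, the number $H_v^W+\zeta H_v^{W-u}$ is the value of $H_v^W$ at $z+\zeta e_u\in S^V$, and so it is nonzero. Hence the ratio $H_v^W/H_v^{W-u}$ avoids $-\bar S$ everywhere on $S^V$. By continuity from $z=\mathbf 1$,
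$$\theta-\pi<\omega<\pi-\eta.\tag{16}$$
By (15), the first inequality of (9) says that $\sin(\theta-\omega)>0$. With (16), this gives $\omega<\theta$.

Let $w$ be a successor of $u$ attaining the minimum in (13). Adding the arc from $u$ to $w$ to a fork from $(w,v)$ shows that $\theta+\Theta_{W-u}(w,v)\le\Theta$. This also holds if $w=v$, by using the fork with $t=v$. So (B) applies in $W-u$, and
$$\lambda<\theta+\alpha_v^{W-u}-\alpha_w^{W-u}\le\theta+\Theta_{W-u}(w,v)\le\Theta.$$
This contradicts (14).

*Suppose that the second inequality holds.* Now $v\ne o$ and $u$ is good in $W-v$. The difference $\omega=\alpha_u^W-\alpha_u^{W-v}$ satisfies (16) by the same argument. The inequality says that $\sin(\eta+\omega)>0$, and hence $\omega>-\eta$.

Let $w$ be a successor of $v$ attaining the maximum in (13), written for $v$. Adding the arc from $v$ to $w$ gives $\eta+\Theta_{W-v}(u,w)\le\Theta$. By (B) in $W-v$,
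$$\lambda<\eta+\alpha_w^{W-v}-\alpha_u^{W-v}\le\eta+\Theta_{W-v}(u,w)\le\Theta,$$
which again contradicts (14). This proves (B) and completes the induction. ∎
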